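# Iterative Refinement Purifies Noisy Partial Labels When Either the Ambiguity or the Noise Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy partial label learning (PLL), each sample carries a set of candidate labels that may miss the ground truth. Lian et al. showed that iterative purification approaches the Bayes classifier, provided the trained model satisfies a consistency assumption. We prove a guarantee with no assumption on the learner. An annotator is described by a noise level and by ambiguity levels, all of which may depend on the instance in an unknown way. We show that it suffices for either the ambiguity or the noise to be smooth, while the other is adversarial. One refinement rule, with no tuning parameter except its number of rounds, then recovers any large-margin linear or kernel classifier in quasi-polynomial time. The bound is quasi-polynomial in the number of classes for smooth ambiguity, and holds for polylogarithmically many classes for smooth noise. To our knowledge, earlier distribution-free guarantees were exponential in the inverse margin, even for two classes and a noise rate that is an unknown linear function. A statistical query lower bound shows that smoothness cannot be dropped.

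## 1 Introduction

Partial label learning (PLL) trains a classifier from sets of candidate labels [2], [3]. In noisy PLL the true label may be absent from its set [4], [5]. Two quantities describe the annotator. The *noise level* is the probability that the true label is missing. The *ambiguity level* of a false label is the probability that it is listed. Both vary between instances, and the learner knows neither.

IRNet [1] alternates between training a model and using it to repair the candidate sets. Its analysis shows that a region of correct predictions grows until it covers almost all samples. The proof assumes that the model's error at a sample is controlled by the noise among more confident samples. No efficient learner is shown to have this property. This leaves open whether an actual algorithm can purify its own supervision when the rates are unknown and instance-dependent.

Some restriction on the annotator is needed. With arbitrary rates, the problem contains learning halfspaces to optimal error under Massart noise, which is hard for statistical query algorithms [12]–[14]. Practical methods therefore model the rates by a parametric function of the instance [9]. This creates a circular problem: estimating the rates requires the classes, and estimating the classes requires the rates.

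We show that iterative refinement resolves this circularity from any initialization. Let $B$ measure the smoothness of the rates. Let $n$ bound the number of classes $C$ and the reciprocals of the margin, the target error, and the gap between the inclusion probabilities of true and false labels. Our contributions are as follows.

- If the ambiguity levels are smooth, refinement reaches the Bayes classifier in $(nB)^{O(\log n)}$ rounds, however the noise level varies. The same bound holds for class-dependent confusions that admit an unknown smooth correction.
- If only the noise level is smooth, the same algorithm succeeds in $(nB)^{O(C^8\log^2 n)}$ rounds, however the false candidates are chosen.
- Statistical query algorithms have complexity $B^{\Omega(1)}$ on instances where our bound is $B^{O(\log\log B)}$. When neither quantity is smooth, the cost is exponential in a power of $n$.

Section 2 reviews earlier work. Section 3 gives the algorithm and its analysis. Section 4 treats concrete annotators and proves the lower bound. Sections 5 and 6 discuss the scope of the results and conclude.

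## 2 Related Works

### 2.1 Noisy Partial Label Learning

Cour et al. [2] and Liu and Dietterich [3] gave statistical conditions for learning from candidate sets. Cid-Sueiro [4] and Lv et al. [5] studied losses that tolerate a missing true label. The analysis of IRNet [1] follows those of Zhang et al. [6] and Xu et al. [7]. All three assume a level set consistency property of the trained model. Our assumptions concern only the data.

### 2.2 Learning from Noisy Labels

Loss correction removes noise whose transition matrix is known and invertible [8]. Singular matrices can be hard even when they are known [15]. Xia et al. [9] proposed a structured model of instance-dependent transitions. Menon et al. [10] gave an efficient binary algorithm for noise that is a function of the target's own score. Our rates need not be related to that score.

Under Massart noise, polynomial-time algorithms reach an error close to the *largest* noise rate [11], [12], which does not recover the classifier. Recent multiclass algorithms obtain approximation guarantees for Gaussian or log-concave inputs [16], [17]. For arbitrary inputs with margin $m$, the kernel method of Shalev-Shwartz et al. [18] attains optimal error in time $\exp(\tilde O(1/m))$. This is the bound we improve for smooth annotators.

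### 2.3 Calibration and Rational Approximation

Our update is a stochastic form of multicalibration [19]. Kernels that depend on the forecast appear in [20] and [21], and we use the kernel of [18]. The descent estimate in Theorem 2 is the standard argument of that literature.

Lemma 1 adapts Newman's approximation of the sign function [22] and the clearing of denominators in [23]. These tools gave quasi-polynomial bounds for intersections of halfspaces [24] and for bandit classification [25]. The new result is Theorem 1: calibration forces correct classification under an unknown smooth annotator. Its main device is an antisymmetric test whose degree is logarithmic in the number of classes.

## 3 Methodology

We first fix the model and explain the idea. We then state the algorithm and prove its guarantee. Logarithms are to base 2.

### 3.1 Problem Definition

Let $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|\le 1/2\}$ and $\mathcal Y=\{1,\dots,C\}$, with $C\ge2$.

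**Definition 1 (Smooth function).** A function $F$ on a subset of the unit ball is *$B$-smooth* if
$$F(x)=\sum_{r\ge0}\langle F_r,x^{\otimes r}\rangle\qquad\text{with}\qquad\sum_{r\ge 0}\|F_r\|_2\le B .$$
It is *$(B,\delta)$-smooth* if it is uniformly within $\delta$ of a $B$-smooth function.

For example, $c+\langle w,x\rangle$ is $(|c|+\|w\|)$-smooth. Smoothness bounds add under sums and multiply under products. Our algorithm uses only inner products, so $x$ may also be a kernel feature vector.

The target is given by $\frac12$-smooth scores $s_1,\dots,s_C$, for instance linear ones. The true label is $y^x\in\arg\max_j s_j(x)$, so $x\mapsto y^x$ is the Bayes classifier. Define
$$u(x)=\min_{j\ne y^x}\big(s_{y^x}(x)-s_j(x)\big),\qquad u_*(x)=\min_{i\ne j}|s_i(x)-s_j(x)|,$$
and let $L(m)=\{x:u(x)\ge m\}$ be the level set of margin $m$.

The learner receives independent pairs $(x,S)$ with $S\subseteq\mathcal Y$. The distribution of $x$ is arbitrary. Write
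$$g_j(x)=\Pr[j\in S\mid x].$$
The noise level at $x$ is $1-g_{y^x}(x)$, and the other coordinates of $g(x)$ are the ambiguity levels. We make no independence assumption on the members of $S$.

### 3.2 Observation and Motivation

The function $g$ jumps at class boundaries. Approximating it by a polynomial in $x$ requires a degree polynomial in $1/m$, which is why direct kernel regression is expensive. We instead keep a forecast $f(x)$ of $g(x)$ and regress its residual on the pair $(x,f(x))$.

Suppose false label $j$ is listed with an unknown smooth probability $q_j(x)$. Put $v_j=f_j-q_j$ and $y=y^x$. Then $g-f=\alpha e_y-v$ for some $\alpha>0$. For any antisymmetric array $P_{ij}$,
$$\sum_i (g_i-f_i)\sum_{j\ne i}v_jP_{ij}=\alpha\sum_{j\ne y}v_jP_{yj},\tag{1}$$
because the terms $v_iv_jP_{ij}$ cancel in pairs. Only pairs containing the true label remain.

We will choose $P_{ij}$ to be a low-degree polynomial in $s_i-s_j$, $v_i$ and $v_j$. It makes the right side essentially nonnegative, and positive wherever the forecast is wrong about a clearly false label. The learner cannot construct this test, since it involves unknown scores and rates. It does not need to, because the kernel update controls all such tests at once.

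### 3.3 The Refinement Algorithm

For a forecast $f:\mathcal X\to[0,1]^C$, let $h_f(x)$ be the smallest index maximizing $f_j(x)$. Define
$$z_f(x)=\Big(x,\ \frac{f(x)}{2\sqrt C}\Big),\qquad K_f(x,x')=\frac{\mathbb I[h_f(x)=h_f(x')]}{1-\langle z_f(x),z_f(x')\rangle}.$$
Since $\|z_f\|^2\le1/2$, we have $0\le K_f\le2$.

> **Algorithm 1.**
> **Input:** a number of rounds $R$ and any initial forecast $f^0$.
>
> 1. Set $\lambda=1/(2\sqrt R)$.
> 2. For $t=0,\dots,R-1$, draw a fresh pair $(x_t,S_t)$ and set
> $$f^{t+1}(x)=\operatorname{clip}_{[0,1]^C}\Big(f^t(x)+\lambda K_{f^t}(x,x_t)\big(\mathbf 1_{S_t}-f^t(x_t)\big)\Big).$$
> 3. Draw $T$ uniformly from $\{0,\dots,R-1\}$.
>
> **Output:** the classifier $h=h_{f^T}$ and the correction rule $S_{\rm final}=S\cup\{h(x)\}$.

The algorithm stores the triples $(x_t,S_t,f^t(x_t))$ and evaluates a forecast by replaying the updates. Training takes $O(R^2(d+C))$ arithmetic operations and $R$ evaluations of $f^0$. The initial forecast may be zero or the output of an existing PLL model.

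### 3.4 Theoretical Analysis

Let $\Psi_f(x)=e_{h_f(x)}\otimes(z_f(x)^{\otimes r})_{r\ge0}$, so that $K_f(x,x')=\langle\Psi_f(x),\Psi_f(x')\rangle$.

**Definition 2 (Residual).** The residual of $f$ is
$$\mu(f)=\mathbb E\big[(g(x)-f(x))\otimes\Psi_f(x)\big].$$
We measure it in the Hilbert–Schmidt norm.

**Assumption 1 (Smooth annotator).** Let $B,\kappa\ge1$ and $\Delta>0$. For all $x$ and all $j\ne y^x$, we have $g_{y^x}(x)\ge g_j(x)+\Delta$. In addition, one of the following holds.

**(a) Smooth ambiguity.** There are $(B,\delta)$-smooth functions $q_j:\mathcal X\to[0,1]$ such that $g_j(x)=q_j(x)$ for $j\ne y^x$, and $g_{y^x}(x)\ge\max_jq_j(x)+\Delta$.

**(b) Smooth correction.** There are an invertible matrix $A(x)$ and a vector $b(x)$, with $(B,\delta)$-smooth entries, such that $A(x)g(x)+b(x)=e_{y^x}$. All entries of $A$, $A^{-1}$ and $b$ have absolute value at most $\kappa$.

**(c) Smooth noise.** The noise level $\eta(x)=1-g_{y^x}(x)$ is $(B,\delta)$-smooth.

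Apart from the gap $\Delta$, case (a) leaves the noise level arbitrary and case (c) leaves the ambiguity levels arbitrary. In these two cases take $\kappa=1$. Case (b) allows confusions that depend on both the class and the instance. The algorithm is not told which case holds.

**Assumption 2 (Bounded margin density).** For some $c^*\ge1$, we have $\Pr[|s_i-s_j|<m]\le c^*m$ for all $i\ne j$ and $m>0$.

This is an analogue of the upper density bound in [1]. It is used only in the last statement of Theorem 3.

Fix $m,\epsilon\in(0,1)$ and $n\ge\max\{C,\kappa,1/\Delta,1/m,1/\epsilon\}$. With $c$ a sufficiently large absolute constant, define an exponent $\nu$ and a boundary term $\mathcal B(m)$ as follows.

| Case | $\nu$ | $\mathcal B(m)$ |
|---|---|---|
| (a) | $c\log n$ | $(C/\Delta)\Pr[u<m]$ |
| (b) | $c\log n$ | $\Pr[u<m]$ |
| (c) | $c\,C^8\log^2n$ | $(1/\Delta)\Pr[u_*<m]$ |

Put $\Gamma=(nB)^\nu$. The boundary term vanishes when the corresponding margin is at least $m$ almost surely.

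**Theorem 1 (A small residual forces correct labels).** *Suppose Assumption 1 holds with $\delta\le n^{-\nu}$. Every measurable forecast $f$ satisfies*
$$\Pr[h_f(x)\ne y^x]\le\frac\epsilon2+\Gamma\|\mu(f)\|+\mathcal B(m).$$
*In case (b), moreover, $\Pr[h_f(x)\ne y^x,\ x\in L(m)]\le\epsilon/2+\Gamma\|\mu(f)\|$.*

**Theorem 2 (One-round refinement).** *Let $\mathcal E(f)=\mathbb E\|g(x)-f(x)\|^2$. Each round of Algorithm 1 satisfies*
$$\mathbb E\big[\mathcal E(f^{t+1})\mid f^t\big]\le\mathcal E(f^t)-2\lambda\|\mu(f^t)\|^2+4\lambda^2C .$$

**Theorem 3 (Multi-round refinement).** *Suppose Assumption 1 holds with $\delta\le n^{-\nu}$, and let $R\ge(nB)^{5\nu}$. For every input distribution and every initial forecast,*
$$\Pr[y^x\notin S_{\rm final}]\le\Pr[h(x)\ne y^x]\le\epsilon+\mathcal B(m).$$
*The probabilities are over the run of the algorithm and a fresh pair $(x,S)$. If Assumption 2 holds and $m=\epsilon\Delta/(C^3c^*)$, both are at most $2\epsilon$.*

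The proof of Theorem 1 uses three lemmas. The *weight* of a polynomial is the sum of the absolute values of its coefficients. The first lemma selects the sign pattern of several numbers and stays negligible when their product is close to zero.

**Lemma 1.** *Let $J\ge1$ and $\rho,\theta\in(0,1/2]$. Put $k=2\lceil\log(1/\rho)\rceil$ and $l=\lceil\log(J/\theta)\rceil$. There are nonnegative polynomials $Q_\sigma$, indexed by $\sigma\in\{\pm1\}^J$, of degree $O(J^2kl)$ and total weight $2^{O(Jk^2l)}$, with the following properties. For $a\in[-1,1]^J$, write $\pi=|a_1\cdots a_J|$.*

1. *If $\pi\ge\rho^2$ and $\sigma=\operatorname{sign}(a)$, then $\sum_{\sigma'\ne\sigma}Q_{\sigma'}(a)\le\theta Q_\sigma(a)$.*
2. *If $\pi\ge\rho$ and $\sigma=\operatorname{sign}(a)$, then $Q_\sigma(a)\ge1$.*
3. *If $\pi<\rho^2$, then $\sum_{\sigma'}Q_{\sigma'}(a)\le\rho^4$.*

*Proof.* Define
$$N(t)=\prod_{i=0}^k(t+2^{-i})^{2l},\qquad Q_\sigma(a)=2^{Jlk(k+1)}\Big(\frac{a_1\cdots a_J}{\rho}\Big)^{14Jlk}\prod_{j=1}^JN(\sigma_ja_j).\tag{2}$$
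The weight of $N$ is at most $(2e)^{2l}\le2^{5l}$. Together with $\rho\ge2^{-k/2}$, this gives the stated degree and weight.

For $t\ge0$ we have $N(t)\ge2^{-lk(k+1)}$, which proves property 2.

For $t\ge0$, each factor of $N(-t)/N(t)$ is at most 1. If $2^{-k}\le t\le1$, some $i\in\{0,\dots,k\}$ satisfies $2^{-i}\le t\le2^{1-i}$, and its factor is at most $9^{-l}$. When $\pi\ge\rho^2\ge2^{-k}$, this applies to every $|a_j|$. Hence
$$\sum_{\sigma'\ne\sigma}\frac{Q_{\sigma'}(a)}{Q_\sigma(a)}\le(1+9^{-l})^J-1\le2J9^{-l}\le\theta,$$
which is property 1.

Finally, $N(t)+N(-t)\le2^{6l}$ on $[-1,1]$. Also $k^2+k+6\le3k^2$ and $\rho\le2^{-k/4}$. If $\pi<\rho^2$, then
$$\sum_{\sigma'}Q_{\sigma'}(a)\le2^{3Jlk^2}\rho^{14Jlk}\le\rho^{2Jlk}\le\rho^4.\qquad\square$$

**Lemma 2.** *For $\rho\in(0,1/2]$ there is a polynomial $P(a,v,w)$ of degree $O(\log(1/\rho))$ and weight $2^{O(\log^2(1/\rho))}$ such that*
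$$P(-a,w,v)=-P(a,v,w),\tag{3}$$
$$w\,P(a,v,w)\ge a^2w^2-\rho\qquad\text{for }a\in[0,1],\ v,w\in[-1,1].\tag{4}$$

*Proof.* Apply Lemma 1 to $(a,v,w)$ with $\theta=1/2$. Let $F(\sigma)=\sigma_3$ if $\sigma_1=1$, and $F(\sigma)=-\sigma_2$ otherwise. Set
$$Q=2\sum_\sigma F(\sigma)Q_\sigma,\qquad P=a^2(w-v)+Q .$$
By (2), the substitution $(a,v,w)\mapsto(-a,w,v)$ turns $Q_\sigma$ into $Q_{(-\sigma_1,\sigma_3,\sigma_2)}$. This change of index reverses the sign of $F$, which proves (3).

Let $a\ge0$ and $\pi=|avw|$. We claim that $wQ\ge\pi-\rho$. If $\pi\ge\rho^2$, property 1 gives $wQ\ge|w|Q_\sigma\ge0$, where $\sigma=\operatorname{sign}(a,v,w)$. This proves the claim for $\rho^2\le\pi<\rho$. For $\pi\ge\rho$, property 2 improves it to $wQ\ge|w|\ge\pi$. If $\pi<\rho^2$, property 3 gives $wQ\ge-2\rho^4\ge\pi-\rho$.

Since $a^2vw\le\pi$, the claim yields $wP=a^2w^2-a^2vw+wQ\ge a^2w^2-\rho$. $\square$

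Now fix a forecast $f$, and write $h=h_f$ and $\mu=\mu(f)$. A *cell* is a set $\{x:h(x)=i\}$. An *atom* is a function $\mathcal X\to[-1,1]$ that, on each cell, is within $n^2\delta$ of an $n^4B$-smooth function of $z_f(x)$.

**Lemma 3.** *Let $D\ge1$ and $n^2\delta\le1$. Suppose that on each cell, each coordinate of $\psi:\mathcal X\to\mathbb R^C$ is a polynomial in atoms, of degree at most $D$ and weight at most $n^D$. Then*
$$\mathbb E\langle g-f,\psi\rangle\le(nB)^{6D}\|\mu\|+n^{6D}\delta .$$
*If $\psi$ is constant on each cell, with entries in $[-1,1]$, the left side is at most $C\|\mu\|$.*

*Proof.* Suppose first that each coordinate of a function $\tilde\psi$ is an $M$-smooth function of $z_f$ on each cell. Collecting the $C^2$ coefficient sequences gives $\tilde\psi=U\Psi_f$ with $\|U\|\le CM$. Therefore
$$\mathbb E\langle g-f,\tilde\psi\rangle=\langle U,\mu\rangle\le CM\|\mu\|.$$
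Taking $M=1$ proves the last statement.

For the first statement, obtain $\tilde\psi$ from $\psi$ by replacing each atom with its smooth approximant. We may then take $M=n^D(n^4B)^D$. On each cell the approximants lie in $[-2,2]$, so each coordinate of $\psi$ changes by at most $n^D\cdot D2^{D-1}\cdot n^2\delta$. Since $\|g-f\|_1\le C$, the inner product changes by at most $n^{6D}\delta$. $\square$

**Proof of Theorem 1.** Write $y=y^x$.

*Step 1: the antisymmetric test, in cases (a) and (b).* We first put both cases in the form
$$G(x)g(x)+\beta(x)=\alpha(x)e_y.$$
In case (a), take $G=I$, $\beta=-q$ and $\alpha=g_y-q_y$. In case (b), take the constant $\alpha=1/(\kappa(C+1))$, together with $G=\alpha A$ and $\beta=\alpha b$. In both cases $n^{-3}\le\alpha\le1$. The vector $v=Gf+\beta$ lies in $[-1,1]^C$ and satisfies
$$G(g-f)=\alpha e_y-v.\tag{5}$$

The differences $s_i-s_j$ and the entries of $G$ are atoms. Each $f_j$ is a $2\sqrt C$-smooth function of $z_f$. Hence $v_j$ is within $(C+1)\delta$ of a $3C^{3/2}B$-smooth function of $z_f$, and it is also an atom.

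Take $P$ from Lemma 2 with $\rho=n^{-30}$. Let $G_i$ be the $i$-th row of $G$, and define
$$P_{ij}=P(s_i-s_j,v_i,v_j),\qquad\psi=\sum_iG_i\sum_{j\ne i}v_jP_{ij}.$$
By (3), $P_{ji}=-P_{ij}$. Using (5), the cancellation in (1), and then (4), we obtain for every $x$
$$\langle g-f,\psi\rangle=\alpha\sum_{j\ne y}v_jP_{yj}\ge\alpha\sum_{j\ne y}(s_y-s_j)^2v_j^2-C\rho.\tag{6}$$
This inequality holds at points of arbitrarily small margin, so those points cannot cancel the contribution of the others.

Lemma 3 applies to $\psi$ with some $D=O(\log n)$, which we take to be at least 3. For $c$ large enough, $n^{6D}\delta\le\rho$. Thus
$$\mathbb E\langle g-f,\psi\rangle\le\omega,\qquad\text{where }\omega=\rho+(nB)^{6D}\|\mu\|.$$
Taking expectations in (6) gives
$$V:=\mathbb E\Big[\mathbb I[x\in L(m)]\sum_{j\ne y}v_j^2\Big]\le\frac{n^3}{m^2}(\omega+C\rho)\le n^7\omega.\tag{7}$$

*Step 2: case (a).* Here $g_j-f_j=-v_j$ for $j\ne y$. If $h\ne y$, then
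$$g_y-f_y\ge g_y-f_h=g_y-g_h-v_h\ge\Delta-|v_h|.$$
Therefore every $x$ satisfies
$$\sum_{j\ne h}(g_j-f_j)\ge\Delta\,\mathbb I[h\ne y]-\sum_{j\ne y}|v_j|.$$
By the last statement of Lemma 3, the left side has expectation at most $C\|\mu\|$. We bound the last sum by Cauchy–Schwarz on $L(m)$ and by $C$ elsewhere. This gives
$$\Pr[h\ne y]\le\frac{C\|\mu\|+\sqrt{CV}}{\Delta}+\mathcal B(m).$$
Now use $\sqrt X\le\epsilon/4+X/\epsilon$ with $X=CV/\Delta^2$. By (7),
$$\Pr[h\ne y]\le n^2\|\mu\|+\frac\epsilon4+n^{11}\omega+\mathcal B(m).$$
Since $n^{11}\rho\le\epsilon/4$, the theorem follows in this case.

*Step 3: case (b).* Put $\zeta=\alpha-\sum_jv_j$. By (5), $\zeta=\langle g-f,\sum_jG_j\rangle$. Since $\alpha$ is constant, Lemma 3 applies to the test $\zeta\sum_jG_j$ and gives $\mathbb E\zeta^2\le\omega$.

We have $|\alpha-v_y|\le|\zeta|+\sum_{j\ne y}|v_j|$, and the entries of $G^{-1}$ are bounded by $\kappa/\alpha$. So (5) gives
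$$\|g-f\|_\infty\le\frac\kappa\alpha\Big(|\zeta|+2\sum_{j\ne y}|v_j|\Big).$$
If $h\ne y$, then $\|g-f\|_\infty\ge\Delta/2$, and the bracket is at least $n^{-6}$. Squaring and applying Cauchy–Schwarz, we obtain
$$\Pr[h\ne y,\ x\in L(m)]\le4Cn^{12}\big(\mathbb E\zeta^2+V\big)\le n^{23}\omega.$$
Since $n^{23}\rho\le\epsilon/2$, both statements for case (b) follow.

*Step 4: case (c).* Now put $\zeta=1-\eta-f_h$, which is an atom. Apply Lemma 1 to the $J=1+\binom C2$ atoms consisting of $\zeta$ and the differences $s_i-s_j$ with $i<j$. Use $\rho=n^{-4J}$ and $\theta=\rho^2/2$.

Attach a vector $E_\sigma$ to each sign pattern $\sigma$:

- If $\sigma$ declares $\zeta$ negative, let $E_\sigma=-e_h$.
- If it declares $\zeta$ positive and one score $s_i$ larger than all others, let $E_\sigma=e_i$.
- Otherwise, let $E_\sigma=0$.

Let $\psi=\sum_\sigma Q_\sigma E_\sigma$, and let $\pi$ be the absolute value of the product of the $J$ atoms. Suppose $\pi>0$ and $\sigma$ is the actual sign pattern. If $\zeta>0$, then $\langle g-f,E_\sigma\rangle=g_y-f_y\ge\zeta$. If $\zeta<0$, then $\langle g-f,E_\sigma\rangle=f_h-g_h\ge-\zeta$. In both cases the inner product is at least $|\zeta|\ge\pi$. For every other pattern it is at least $-1$.

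Consequently $\langle g-f,\psi\rangle\ge(\pi-\theta)Q_\sigma\ge\pi Q_\sigma/2$ whenever $\pi\ge\rho^2$. With properties 2 and 3 of Lemma 1, this gives for every $x$
$$\langle g-f,\psi\rangle\ge\frac\rho2\,\mathbb I[\pi\ge\rho]-\rho^4 .$$

Here $k$ and $l$ are $O(J\log n)$, so Lemma 3 applies with $D=O(J^4\log^2n)=O(C^8\log^2n)$. For $c$ large enough, $n^{6D}\delta\le\rho^4$. Hence
$$\Pr[\pi\ge\rho]\le4\rho^3+\frac2\rho(nB)^{6D}\|\mu\|.$$
If $u_*\ge m$ and $|\zeta|\ge n^{-4}$, then $\pi\ge\rho$. Therefore
$$\mathbb E|\zeta|\le n^{-4}+\Pr[\pi\ge\rho]+\Pr[u_*<m].$$

Finally, $f_h-g_h=(g_y-g_h)-\zeta\ge\Delta\,\mathbb I[h\ne y]-|\zeta|$. Lemma 3 bounds the expectation of $f_h-g_h$ by $C\|\mu\|$. Thus
$$\Pr[h\ne y]\le\frac{C\|\mu\|+\mathbb E|\zeta|}{\Delta}.$$
Since $n(n^{-4}+4\rho^3)\le\epsilon/2$, the theorem follows. $\square$

**Proof of Theorem 2.** Write $f=f^t$. Clipping cannot increase the distance to $g(x)\in[0,1]^C$, so it suffices to expand the square for the unclipped update. The quadratic term is at most $4\lambda^2C$. Since $\mathbb E[\mathbf 1_{S_t}\mid x_t]=g(x_t)$, the cross term has expectation
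$$-2\lambda\,\mathbb E_{x,x_t}\big[K_f(x,x_t)\,\langle g(x)-f(x),\,g(x_t)-f(x_t)\rangle\big]=-2\lambda\|\mu(f)\|^2.\qquad\square$$

**Proof of Theorem 3.** Sum Theorem 2 over all rounds and use $0\le\mathcal E\le C$. This gives
$$\mathbb E\|\mu(f^T)\|^2\le\frac{C}{2\lambda R}+2\lambda C=\frac{2C}{\sqrt R}.$$
For $c\ge12$ we have $R\ge\Gamma^5\ge n^{12}\Gamma^4$. Hence
$$\Gamma\,\mathbb E\|\mu(f^T)\|\le\sqrt{2C}\,n^{-3}\le\epsilon/2.$$
Averaging Theorem 1 over $f^T$ proves the error bound. The true label belongs to $S_{\rm final}$ whenever $h$ is correct.

Under Assumption 2, $\Pr[u<m]\le\Pr[u_*<m]\le C^2c^*m$. The stated choice of $m$ therefore gives $\mathcal B(m)\le\epsilon$ in all three cases. $\square$

## 4 Results for Specific Annotators

### 4.1 Linear Noise Rates

Take two classes, singleton candidate sets, and a halfspace with $u\ge m$ almost surely. Let each label be flipped with probability
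$$\eta(x)=\eta_0+\langle w,x\rangle\le\frac{1-\Delta}2,$$
where $\eta_0\in[0,1]$ and $w$ are unknown and unrelated to the halfspace. This is case (a) with $q_1=q_2=\eta$, $B=1+\|w\|$ and $\delta=0$. Theorem 3 recovers the halfspace to error $\epsilon$ in $(nB)^{O(\log n)}$ rounds under any input distribution. The two classes may also have different noise functions.

### 4.2 Class- and Instance-Dependent Confusions

Case (b) can be checked directly from the rates. Suppose the gap condition holds and
$$g(x)=q(x)+M(x)e_{y^x},$$
where $q(x)\in[0,1]^C$, all entries of $q$ and $M$ are $B_0$-smooth with $B_0\ge1$, and the singular values of $M(x)$ lie in $[1/\kappa_0,\kappa_0]$.

Take $A=M^{-1}$, $b=-M^{-1}q$ and $\kappa=\kappa_0\sqrt C$. With $W=I-M^\top M/\kappa_0^2$, we have
$$\kappa_0^{-2}\sum_{i<r}W^iM^\top=(I-W^r)M^{-1},\qquad\|W^r\|_{\rm op}\le e^{-r/\kappa_0^4}.$$
Taking $r=O(\kappa_0^4\log^2n)$ approximates the entries of $A$ and $b$ within $n^{-\nu}$ by $(CB_0)^{O(r)}$-smooth functions. Theorem 3 therefore applies with $R=(nB_0)^{O(\kappa_0^4\log^3n)}$.

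### 4.3 Necessity of Smoothness

A statistical query with tolerance $\tau$ returns $\mathbb E\phi(x,S)$ to within $\tau$, for a chosen function $\phi$ with values in $[-1,1]$ [26]. The next result follows the approach of [12] and [27], in which the noise hides all low-degree correlations. We keep track of how smooth that noise is.

**Theorem 4 (Dependence on smoothness).** *Let $r$ be a sufficiently large multiple of 8, and let $B=(4r)^r$. There is a family of two-class problems with $d\le2r^2$ and $u\ge1/(10r^3)$ everywhere, satisfying both (a) and (c) with $\Delta=1/10$ and $\delta=0$, for which the following holds. Any algorithm that makes $N_q$ queries of tolerance $\tau$, and on each problem reaches error $1/(4\sqrt r)$ with probability at least $1/2$, has $N_q/\tau^2\ge B^{1/10}$.*

On this family we may take $n=10r^3$, so Theorem 3 gives $B^{O(\log\log B)}$ rounds.

**Proof of Theorem 4.** Choose a prime $p\in[r,2r]$ and put $d=rp$. Let $\xi$ be uniform on $\{\pm1\}^d$, and let $x=\xi/(2\sqrt d)$. Index the coordinates by $\{1,\dots,r\}\times\mathbb F_p$. As in [29], the graphs of the polynomials of degree less than $r/4$ form a family of at least $r^{r/4}$ sets $I$ of size $r$. Any two of them share fewer than $r/4$ elements.

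Let $\ell=3r/4+1$, which is odd. Then
$$H(t)=\frac{\sin(\ell\arcsin(t/r))}{\ell t/r}$$
is a polynomial of degree $3r/4$ with $H(0)=1$. It satisfies $|H(t)|\le2/3$ for $2\le|t|\le r$. Define
$$t_I=\sum_{i\in I}\xi_i,\qquad\varphi_I=H(t_I)\prod_{i\in I}\xi_i .$$
The integer $t_I$ is even. Thus $\varphi_I=1$ when $t_I=0$, and $|\varphi_I|\le2/3$ otherwise. Every Fourier monomial of $\varphi_I$ is indexed by a subset of $I$ of size at least $r/4$. The functions $\varphi_I$ are therefore orthogonal, and their $L^2$ norms are at most 1.

Problem $I$ has scores $s_1=(t_I^2-2)/(20r^3)$ and $s_2=0$. These are $\frac12$-smooth and have the stated margin. The true label is 2 exactly when $t_I=0$. Let $S$ be a singleton with
$$g_2=\tfrac14+\tfrac3{10}\varphi_I,\qquad g_1=1-g_2 .$$
The true label always has probability at least $0.55$. The function $\eta=q_1=q_2=\min(g_1,g_2)$ is bounded by 1 and depends on $r$ bits. Its Fourier coefficients have absolute sum at most $2^{r/2}$, so its smoothness bound is at most $2^{r/2}(2\sqrt d)^r\le B$.

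Fix the algorithm's random bits, and answer every query as if $g\equiv(3/4,1/4)$. On problem $I$, the answer to a query $\phi$ is off by
$$\tfrac3{10}\,\mathbb E\big[\varphi_I\cdot\big(\phi(x,\{2\})-\phi(x,\{1\})\big)\big].$$
By Bessel's inequality, this exceeds $\tau$ in absolute value for at most $1/\tau^2$ sets $I$. So the answers are valid for all but $N_q/\tau^2$ problems, and on the remaining problems the algorithm outputs the same classifier $h$.

We have $\Pr[t_I=0]\ge1/(2\sqrt r)$. If $h$ has error at most $1/(4\sqrt r)$ on problem $I$, then $\mathbb E\big[\varphi_I\,\mathbb I[h=2]\big]\ge1/(4\sqrt r)$. By Bessel's inequality, this holds for at most $16r$ sets. Averaging over the random bits gives
$$N_q/\tau^2+16r\ge\tfrac12r^{r/4}\ge\tfrac12B^{1/8},$$
which proves the claim for large $r$. $\square$

## 5 Discussion

**(1) Relation to IRNet.** Theorem 3 reaches the two conclusions sought in [1]: the corrected sets contain the true label, and the classifier approaches the Bayes rule. It needs neither level set consistency nor an initial pure region. It concerns Algorithm 1 and does not certify the neural training procedure of [1].

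**(2) The role of iteration.** Each round uses a kernel built from the current forecast. Some adaptivity is necessary in the statistical query model. Even for noise-free halfspaces, non-adaptive algorithms have complexity exponential in a power of $1/m$ [28].

**(3) Limitations.** The running time is quasi-polynomial, and we do not know whether it can be made polynomial. The true label is a deterministic function of the input. The exponent in case (c) grows with the number of classes. We have not optimized the constants, and we report no experiments.

## 6 Conclusions

Unknown instance-dependent rates do not prevent provable purification. If either the ambiguity or the noise is smooth, refining a forecast on its own outputs recovers a large-margin classifier in quasi-polynomial time under any input distribution. If neither is smooth, statistical query algorithms face an exponential cost. The main remaining questions are whether polynomial time is possible and whether the dependence on the margin can be removed.
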